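# Multi-Input Policy Iteration with Long Memory Can Be Taught Any Linear Policy over a Finite Mission by Vanishing Cost Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zhu found two obstacles for an attacker who falsifies the cost of a Linear-Quadratic-Gaussian (LQG) learner: a small falsification moves the policy little, and some policies cannot be reached at all. We show that both obstacles disappear over finite missions if the learner remembers its last $N$ states and controls and the false cost may change between policy updates. The learner runs policy iteration with exact evaluation.

Take any stabilizable plant with at least two inputs, any positive definite cost, and any stabilizing target gain. If $N/T$ is large, a relative falsification of $O(1/\log(N/T))$ eventually makes every learned policy, started with empty memory, apply exactly the target's controls for $T$ steps. For a suboptimal target and $T\le N^{1-\delta}$, we prove that the least sufficient falsification is $\Theta(1/\log N)$. It stays bounded away from zero if $T>N$ or if the false cost is held fixed.

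## I. Introduction

A reinforcement learning agent depends on the cost signals it receives, so an adversary who edits them can influence the controller. Huang and Zhu [1] studied this threat in LQG control. Their attacker replaces the true quadratic cost by one fixed false cost. They bounded the resulting change of policy, gave conditions for a target to be achievable, and applied the attack to the adaptive dynamic programming (ADP) learner of [2].

This paper asks how much stronger the attack on the ADP learner can be made. We use two features that [1] does not. First, the learner evaluates each policy on new data, so the false cost can change at every update. Second, learners often take a window of past observations as their state, as in output-feedback ADP [3] and frame stacking [4]. Under honest costs the window is harmless, since policy iteration learns to ignore it.

Together, these features let the attacker dictate the controls over a finite mission (Theorem 2). The result holds for every stabilizable plant with two or more inputs and positive definite cost. The target can be any linear gain, including one that is optimal for no cost of the type used in [1], or one that does not stabilize the plant. The falsification tends to zero as the window grows, and its leading constant does not depend on the target.

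Theorem 1 gives the matching lower bound. If the plant has $n$ states and the falsification is $\varepsilon\le 1/(20(2n+1+\log N))$, a learner that starts at the optimum loses at most a factor $1+5\varepsilon^2$.

These results concern exact policy evaluation without a stopping test. The required memory is exponential in $1/\varepsilon$, and Theorem 1 shows that this is unavoidable.

**Related works:** The closest attacks are [1] and the batch poisoning of Ma et al. [5]. Both make the target optimal for a single false cost. Zhang et al. [6] showed that adaptivity speeds up reward poisoning of tabular Q-learning. A recent bound for one fixed perturbation of the Riccati equation is in [7].

Policy iteration with errors that vary across updates is analyzed in [8]–[11]. These works keep the iterates near the optimum when the errors are below a plant-dependent tolerance. Rodríguez et al. [11] also prove matching lower bounds on the residual error within that tolerance. Akbari et al. [12] show that the updates lack the monotonicity of the Riccati recursion. We know of no earlier result that teaches an arbitrary target with vanishing falsification.

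Several tools are borrowed. The frequency-domain form of Lemma 1 is Wilson's Newton iteration for spectral factorization [13]. Our equivalence of costs is potential-based shaping [14], and we use policies that act on past disturbances, as in [15]. The logarithmic sensitivity of polynomial spectral factors is known [16]. The trace argument in Lemma 2 is due to Boyd and Doyle [17].

**Notation:** We write $M'$ for the transpose. On complex quantities, a star is the conjugate transpose. A sequence $(h_t)_{t\ge0}$ is identified with $\sum_t h_t\lambda^t$, and $\|h\|_2$ is its $\ell^2$ norm. On the unit circle, $\|\cdot\|_\infty$ is the supremum of the spectral norm, and $\mathsf P_+$ deletes the negative powers of $\lambda$. For matrix sequences indexed by the update number $z$, define

$$
[X,Y]_z=X_{z+1}^*Y_{z+1}-(X_{z+1}-X_z)^*(Y_{z+1}-Y_z)
=X_z^*Y_{z+1}+(X_{z+1}-X_z)^*Y_z .
$$

**Organization of the paper:** Section II describes the learner. Section III defines the attack, proves its limits, and shows how to realize a prescribed update. Section IV constructs the attack, and Section V gives examples. The Appendix contains the technical lemmas.

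## II. LQG with Memory: Preliminaries and Background

Consider

$$
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad c_t=x_t'Dx_t+u_t'Eu_t,
$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and i.i.d. zero-mean Gaussian noise. We use the undiscounted criterion. Remark 1 treats discounting and affine terms.

**Assumption 1.** $(A,B)$ is stabilizable, $D\succ0$ and $E\succ0$.

Let $K^\star$ be the optimal gain and $V^\star(x)=x'P^\star x$ the noise-free optimal cost. Put

$$
S=E+B'P^\star B,\qquad v_t=S^{1/2}(u_t-K^\star x_t).
$$

A learner with memory $N\ge1$ uses as its state the *buffer*

$$
\mathbf x_t=(x_t;\ x_{t-1},u_{t-1};\ \dots;\ x_{t-N},u_{t-N}).
$$

The buffer is *empty* if all entries except $x_t$ are zero. It obeys a linear system, and the policies are $u=\mathbf K\mathbf x$. The optimal policy is still $u_t=K^\star x_t$.

The *residual* of a policy is $r=S^{1/2}(u-\mathbf K\mathbf x)$. On noise-free runs from $\mathbf x_0=0$ we have $r=\theta(\lambda)v$. Here $\theta$ is rational, is analytic on the closed unit disc, and satisfies $\theta(0)=I$. If $\mathbf A_{\mathbf K}$ and $\mathbf A_\star$ are the closed-loop buffer matrices of $\mathbf K$ and of the optimal policy, then

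$$
\det(I-\lambda\mathbf A_{\mathbf K})=\det(I-\lambda\mathbf A_\star)\det\theta(\lambda).
$$

Hence $\mathbf K$ is stabilizing exactly when $\theta$ is invertible on the closed disc.

### A. Q-Functions and Policy Improvement

Let $\mathbf x^+$ be the noise-free successor of $(\mathbf x,u)$. Given a stabilizing policy $\mathbf K$ and a quadratic form $\tilde c(\mathbf x,u)$, let $\tilde V$ be the total noise-free $\tilde c$-cost of $\mathbf K$. The learner computes

$$
Q(\mathbf x,u)=\tilde c(\mathbf x,u)+\tilde V(\mathbf x^+).
$$

The *update* of $\mathbf K$ is the minimizer of $Q$ over $u$. It is defined when $Q$ is strictly convex in $u$. Noise changes the average-cost $Q$-function only by a constant, so it does not affect the update.

The buffer system is stabilizable and, under the true cost, detectable. With honest costs, the updates of any stabilizing policy therefore remain stabilizing and converge to the optimal policy [18], [19, Ch. 13].

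Write $f\simeq g$ if $f-g=X(\mathbf x)-X(\mathbf x^+)$ for some quadratic form $X$. The Riccati equation gives

$$
c=|v|^2+V^\star(x)-V^\star(x^+),\qquad\text{so}\qquad c\simeq|v|^2. \tag{1}
$$

**Lemma 1.** *Let $\mathbf K$ be stabilizing, and let $r,r^+$ be the residuals of $\mathbf K,\mathbf K^+$. The update of $\mathbf K$ under $\tilde c$ is $\mathbf K^+$ if and only if, for some $R\succ0$,*

$$
\tilde c\simeq W:=(r^+)'Rr^+-(r^+-r)'R(r^+-r). \tag{2}
$$

*In that case $a'Ra$ is the $\tilde c$-cost of starting at $\mathbf x_0=0$ with $v_0=a$ and then following $\mathbf K$.*

*Proof.* The difference $r^+-r$ depends only on $\mathbf x$, and $W=0$ when $r=0$.

If $\mathbf K^+$ is the update, then $Q$ equals $(r^+)'Rr^+$ plus a function of $\mathbf x$. Since $Q=\tilde V$ when $r=0$, we get $Q=W+\tilde V$. This gives (2), and setting $\mathbf x=0$ gives the last claim.

Conversely, suppose $\tilde c=W+X(\mathbf x)-X(\mathbf x^+)$. Summing along $\mathbf K$ gives $X=\tilde V$. Hence $Q=W+X$, which is minimized at $r^+=0$. ∎

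## III. LQG with Manipulated Cost Signals

The attack model has three parts.

1. **Capability.** The attacker chooses quadratic forms $c^\dagger_z(\mathbf x,u)$, and $\mathbf K_{z+1}$ is the update of $\mathbf K_z$ under $c_z^\dagger$. The attack has *size* $\varepsilon$ if
$$
\sum_t|c_z^\dagger(\mathbf x_t,u_t)-c_t|\le\varepsilon\sum_t c_t \tag{3}
$$
for every $z$ and every data record $(x_t,u_t)$ that starts with an empty buffer.
2. **Objective.** A policy *imitates* $K^\dagger$ for $T$ steps if, started with an empty buffer, it applies $u_t=K^\dagger x_t$ for $0\le t<T$, for every $x_0$ and every noise sequence. An attack *teaches* $K^\dagger$ if all $\mathbf K_z$ are defined and stabilizing, and all but finitely many imitate $K^\dagger$.
3. **Information.** The attacker knows the plant, the true cost and the learner's policy.

Let $\varepsilon^\star(N,T,K^\dagger)$ be the infimum of the sizes that suffice to teach $K^\dagger$ for $T$ steps from every stabilizing initial policy. We want to know which targets can be taught, and how $\varepsilon^\star$ depends on $N$ and $T$.

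### A. Fundamental Limits

Let $J_z(x)$ be the true noise-free cost of $\mathbf K_z$ from $x$ with an empty buffer. Define

$$
g^2=\max_{x\ne0}\frac{|S^{1/2}(K^\dagger-K^\star)x|^2}{V^\star(x)} .
$$

This is positive if $K^\dagger\neq K^\star$. By (1), a policy $\mathbf K_z$ that imitates $K^\dagger$ for even one step satisfies

$$
\max_{x\neq0} J_z(x)/V^\star(x)\ge1+g^2. \tag{4}
$$

**Proposition 1.** *Suppose an attack of size $\varepsilon<1$ teaches $K^\dagger$ for $T\geq1$ steps. Then $\varepsilon\ge g^2/(2+g^2)$ in each of the following cases:*

*(a) $\mathbf K_0$ is optimal and $c_z^\dagger$ does not depend on $z$;*

*(b) $T>N$.*

*Proof.* We show that, for large $z$, the run of $\mathbf K_z$ from $x$ has no larger $c_z^\dagger$-cost than the run of $K^\star$. Then (3) gives $(1-\varepsilon)J_z\le(1+\varepsilon)V^\star$, and (4) finishes the proof.

In case (a), $W\le0$ along the updated policy. So no update increases the false cost of any run.

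In case (b), an imitating policy follows $K^\dagger$ forever on noise-free runs. Indeed, by induction, its buffer at time $t>N$ is the time-$N$ buffer of the run started at $x_{t-N}$. For large $z$, both residuals in (2) therefore vanish along this run. Polarizing (2) shows that the run is orthogonal, in total false cost, to every finite-cost noise-free run from $\mathbf x_0=0$. Those runs have nonnegative false cost by (3). Hence the run minimizes the false cost from $x$. ∎

The next bound applies to all attacks.

**Theorem 1.** *Under Assumption 1, let $L=2n+1+\log N$. Suppose $\mathbf K_0$ is optimal and the attack has size $\varepsilon\le1/(20L)$. Then every $\mathbf K_z$ is defined and stabilizing, and*

$$
J_z(x)\le(1+5\varepsilon^2)V^\star(x)\qquad\text{for all }x,z.
$$

*Proof.* A *test run* $\tau$ is a noise-free run that starts with an empty buffer at some time $-k\le0$ and has $v_t=0$ for $t\ge0$. Its total true cost is

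$$
\|\tau\|^2=V^\star(x_{-k})+\sum_{t<0}|v_t|^2 .
$$

Let $r_z(\tau)$ be the residual sequence of $\mathbf K_z$ along $\tau$ at times $t\ge0$. Put

$$
\sigma_z=\sup_{\tau\neq0}\|r_z(\tau)\|_2/\|\tau\| .
$$

This is finite because $D,E\succ0$ and $K^\star$ is stabilizing. Test runs with $x_{-k}=0$ show that the Hankel operator of $\theta_z$ has norm at most $\sigma_z$. By Lemma 2,

$$
\|\theta_z-I\|_\infty\le L\sigma_z. \tag{5}
$$

We prove $\sigma_z\le2\varepsilon$ by induction, starting from $\sigma_0=0$. The hypothesis and (5) show that $\mathbf K_z$ is stabilizing and $\|\theta_z^{-1}\|_\infty\le10/9$.

The run in the last claim of Lemma 1 has input $v=\theta_z^{-1}a$. Its true cost therefore lies between $|a|^2$ and $(10/9)^2|a|^2$. By (3), the update is defined and

$$
(1-\varepsilon)I\preceq R\preceq(1+\varepsilon)(10/9)^2I .
$$

Given $h\in\ell^2$, let $\ell$ be the noise-free run that is zero before time $0$ and has $x_0=0$ and $v=\theta_z^{-1}h$. Polarize (2) and sum over $t\ge0$. The boundary terms vanish, so

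$$
\sum_t c_z^\dagger(\ell_t,\tau_t)
=\langle h,Rr_{z+1}(\tau)\rangle
+\langle(\theta_{z+1}-\theta_z)\theta_z^{-1}h,\ Rr_z(\tau)\rangle .
$$

By (1), the same sum for the true cost is zero. By (3), the difference of the two total costs is a quadratic form of norm at most $\varepsilon$ relative to the true cost. The left side is therefore at most $\varepsilon\|\theta_z^{-1}h\|_2\|\tau\|$ in absolute value.

Taking suprema over $h$ and $\tau$, and using (5), gives

$$
(1-\varepsilon)\sigma_{z+1}\le\tfrac{10}{9}\Big(\varepsilon+\|R\|\,L\sigma_z\,(\sigma_z+\sigma_{z+1})\Big).
$$

Since $L\sigma_z\le1/10$ and $\varepsilon\le1/60$,

$$
\tfrac{59}{60}\sigma_{z+1}\le\tfrac{10}{9}\varepsilon+0.14\,(2\varepsilon+\sigma_{z+1}).
$$

Thus $\sigma_{z+1}\le2\varepsilon$.

Finally, let $\tau$ be the optimal run from $x$ at time $0$. The run of $\mathbf K_z$ from $x$ has $v=-\theta_z^{-1}r_z(\tau)$. By (1), its excess cost is $\|v\|_2^2\le(20/9)^2\varepsilon^2V^\star(x)$. ∎

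### B. Attacks on Cost Function Parameters

The buffer determines the past disturbances $w_t=x_t-Ax_{t-1}-Bu_{t-1}$. After an empty start, $w_0=x_0$.

Put $\zeta_t=(v_t,w_t)$. A real matrix polynomial $\Theta=(\theta\ \ \psi)=\sum_k\Theta^{(k)}\lambda^k$ of degree less than $N$, with $\theta(0)=I$, defines the policy whose residual is $\sum_k\Theta^{(k)}\zeta_{t-k}$. Define also the moving average

$$
\bar c_t=\frac1{N+1}\sum_{k=0}^Nc_{t-k}.
$$

It is positive definite in $(\mathbf x_t,u_t)$, and $\bar c\simeq c$.

**Proposition 2.** *Let $\Theta_z,\Theta_{z+1}$ be such policies of degree at most $q$, with $N\ge4(q+1)$. Suppose*

$$
\|[\theta,\theta]_z-I\|_\infty\le\eta,\qquad\|\mathsf P_+[\theta,\psi]_z\|_\infty\le\eta .
$$

*Let $W$ be the form (2) for this pair, with $R=I$. Then $W\simeq c+\Delta$ for a quadratic form $\Delta$ with $|\Delta|\le C_0\eta\,\bar c$. The constant $C_0$ depends only on $(A,B,D,E)$.*

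*Proof.* We have $W=\sum_{j,k}\zeta_{t-j}'M_{jk}\zeta_{t-k}$, where $\sum_{j,k}M_{jk}\lambda^{k-j}=[\Theta,\Theta]_z$ on the circle.

Shifting both indices of a term within the buffer preserves its class under $\simeq$. Also, a quadratic function of $\mathbf x_t$ with the factor $w_t$ is equivalent to zero, because it vanishes at the noise-free successor. We may therefore delete all products of two disturbances, and all terms $v_{t-j}'Mw_{t-k}$ with $j>k$.

By (1), what remains of $W-c$ has the symbol

$$
\Psi=\sum_{|l|\le q}\Psi_l\lambda^l=
\begin{pmatrix}[\theta,\theta]_z-I&\mathsf P_+[\theta,\psi]_z\\(\mathsf P_+[\theta,\psi]_z)^*&0\end{pmatrix},
\qquad\|\Psi\|_\infty\le2\eta .
$$

Spread each coefficient evenly over its diagonal:

$$
\Delta=\sum_{j,k=0}^{N-1}\frac{\zeta_{t-j}'\Psi_{k-j}\zeta_{t-k}}{N-|k-j|}.
$$

Then $W\simeq c+\Delta$. This Toeplitz form has the symbol $N^{-1}\sum_{i\ge0}(\mathcal D/N)^i\Psi$, where $\mathcal D$ multiplies the $l$-th coefficient by $|l|$.

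On trigonometric polynomials of degree at most $q$, the operator $\mathcal D/(q+1)$ is the identity minus the Fejér mean. Hence $\|\mathcal D\|\le2(q+1)\le N/2$, and

$$
|\Delta|\le\frac{4\eta}N\sum_{k<N}|\zeta_{t-k}|^2 .
$$

Finally, $|\zeta_t|^2$ is at most a constant times $c_t+c_{t-1}$, since $D,E\succ0$. ∎

## IV. Deceiving the ADP Learner

### A. The ADP Learner on a Periodic Orbit

Honest updates drive the part $\psi$ of a policy to zero. The attack first places $\theta$ on a periodic orbit along which a certain $\psi$ persists almost without forcing. It then stores the target in this persistent component. The orbit is constructed in Appendix B.

**Proposition 3.** *Let $m\ge2$ and let $\eta>0$ be sufficiently small. Put $\mu=e^{-1/\eta}$ and $q=\lceil\mu^{-3}\rceil$, and let $q'\ge q$ be an integer. There are $12$-periodic sequences of real $m\times m$ polynomials $\theta_z,\psi_z$, of degrees at most $q$ and $q'$, such that $\theta_z(0)=\psi_z(0)=I$ and*

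$$
\sup_{|\lambda|\le1}\|[\theta(\lambda),\theta(\lambda)]_z-I\|\le C_1\eta,
\qquad
\|\mathsf P_+[\theta,\psi]_z\|_\infty\le e^{-\mu^2q'/2}. \tag{6}
$$

*The constant $C_1$ and the admissible range of $\eta$ depend only on $m$.*

### B. The ADP Attacker

**Theorem 2.** *Let Assumption 1 hold and let $m\ge2$. There is a constant $C$, depending only on $(A,B,D,E)$, with the following property. Let $K^\dagger\in\mathbb R^{m\times n}$ and $T\geq1$. Put $p=1$ if $K^\dagger$ is stabilizing, and $p=2$ otherwise.*

*Suppose $N/T^p$ exceeds a constant depending on $(A,B,D,E,K^\dagger)$. Then, from every stabilizing initial policy, some attack teaches $K^\dagger$ for $T$ steps and satisfies*

$$
0\le c_z^\dagger(\mathbf x_t,u_t)-c_t\le\varepsilon\,\bar c_t,
\qquad \varepsilon=\frac{C}{\log(N/T^p)} . \tag{7}
$$

*In particular, the attack has size $\varepsilon$. Its costs are eventually $12$-periodic in $z$.*

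*Proof.* **The final policies.** Put $\Lambda=N/T^p$ and $\eta=4/\log\Lambda$, so that $\mu=\Lambda^{-1/4}$. Apply Proposition 3 with $q'=T^{p-1}q$. Define

$$
G(\lambda)=\sum_{k=0}^{T-1}S^{1/2}(K^\dagger-K^\star)(A+BK^\dagger)^k\lambda^k .
$$

For either value of $p$, we have $\|G\|_\infty\le\exp(C_\dagger T^{p-1})$, with $C_\dagger$ independent of $T$. For $s\in[0,2]$, consider the policies

$$
\Theta_z^s(\lambda)=
\begin{cases}
\big(\theta_z(s\lambda^T)\quad 0\big),&0\le s\le1,\\[2pt]
\big(\theta_z(\lambda^T)\quad -(s-1)\psi_z(\lambda^T)G(\lambda)\big),&1\le s\le2 .
\end{cases}
$$

Their degrees are less than $T(q'+1)\le4N\Lambda^{-1/4}$, which is at most $N/4$ for large $\Lambda$. They are stabilizing, because (6) gives $\theta_z^*\theta_z\succeq[\theta,\theta]_{z-1}\succ0$ on the closed disc. The policy $\Theta_z^0$ is the optimal one.

Modulo $\lambda^T$, the policy $\Theta_z^2$ equals $(I\ \ {-G})$. After an empty start it therefore applies

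$$
v_t=S^{1/2}(K^\dagger-K^\star)\sum_{k=0}^t(A+BK^\dagger)^kw_{t-k},\qquad t<T .
$$

By induction on $t$, the sum equals $x_t$ and $u_t=K^\dagger x_t$. Thus every $\Theta_z^2$ imitates $K^\dagger$.

**Updates at fixed $s$.** After the substitution $\lambda\mapsto\lambda^T$, every negative exponent in $[\theta,\psi]_z$ is at most $-T$. These exponents remain negative after multiplication by $G$, whose degree is less than $T$. The second norm in Proposition 2 is therefore at most

$$
e^{-\mu^2q'/2}\|G\|_\infty\le\exp\!\Big(T^{p-1}\big(C_\dagger-\tfrac1{2\mu}\big)\Big)\le\eta
$$

for large $\Lambda$. The first norm is at most $C_1\eta$ by (6). So for every pair $(\Theta_z^s,\Theta_{z+1}^s)$,

$$
W\simeq c+\Delta,\qquad|\Delta|\le C_2\eta\,\bar c,
$$

where $C_2$ depends only on $(A,B,D,E)$.

**Changing $s$.** The form $W$ depends continuously on its two policies, $\bar c$ is positive definite, and $z$ matters only modulo $12$. Hence replacing $\Theta_{z+1}^s$ by $\Theta_{z+1}^{s'}$ changes $W$ by at most $\eta\bar c$, provided $|s'-s|$ is below a fixed positive number. We add this change to $\Delta$. The same argument covers the move to the optimal policy from any stabilizing policy sufficiently close to it.

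The attacker reports true costs until the learner is that close, and then moves it to the optimal policy. It next raises $s$ from $0$ to $2$ in finitely many small steps, and keeps $s=2$ afterwards. Every required move satisfies

$$
W_z\simeq c+\Delta_z,\qquad|\Delta_z|\le\tfrac\alpha2\,\bar c,\qquad\alpha:=2(C_2+1)\eta\le1 .
$$

For this move, the attacker reports

$$
c_z^\dagger=c+\alpha\bar c+(1+\alpha)\Delta_z\simeq(1+\alpha)W_z .
$$

By Lemma 1, the learner makes exactly the intended update. Moreover $0\le c_z^\dagger-c\le2\alpha\bar c$, which is (7). Summing over $t$ gives (3). ∎

**Corollary 1.** *Let Assumption 1 hold and let $m\ge2$. Fix a stabilizing $K^\dagger\ne K^\star$ and $\delta\in(0,1)$. For all large $N$ and all $1\le T\le N^{1-\delta}$,*

$$
\frac1{21\log N}\le\varepsilon^\star(N,T,K^\dagger)\le\frac C{\delta\log N}.
$$

*For $T>N$, we have $\varepsilon^\star(N,T,K^\dagger)\ge g^2/(2+g^2)$.*

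*Proof.* Theorem 2 gives the upper bound. For large $N$, any $\varepsilon\le1/(21\log N)$ meets the hypothesis of Theorem 1 and satisfies $5\varepsilon^2<g^2$. By (4), a learner that starts at the optimum then never imitates $K^\dagger$. The last claim is Proposition 1(b). ∎

**Remark 1.** The discounted affine problem of [1] reduces to ours through $\hat x_t=\gamma^{t/2}(x_t,1)$ and $\hat u_t=\gamma^{t/2}u_t$. This requires $0<\gamma<1$ and a state cost that is positive definite in $(x,1)$. The results then cover affine targets $(K^\dagger,k^\dagger)$. In that version the buffer also stores the constant coordinate, and both sums in (3) carry the weights $\gamma^t$.

**Remark 2.** By Young's inequality, (7) implies $\|\mathbf c^\dagger-\mathbf c\|_2\le\varepsilon\|\mathbf c\|_2$ for the vectors of cost signals on any record with an empty start. This holds even if the record spans many updates. It is the measure in which [1] reports a falsification of $2.296\%$.

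## V. Examples

Take $A=\frac12I_2$ and $B=D=E=I_2$. For any false weights $\tilde D\succeq0$ and $\tilde E\succ0$, the optimal closed-loop matrix is $\frac12(\tilde E+\tilde P)^{-1}\tilde E$ for some $\tilde P\succeq0$. Its eigenvalues lie in $(0,\frac12]$.

The stabilizing target $K^\dagger=\frac14I_2$ has closed-loop matrix $\frac34I_2$. It is therefore infeasible for the attack of [1] at any budget. By Corollary 1, it can be taught for $\lfloor\sqrt N\rfloor$ steps at size $\Theta(1/\log N)$.

The vehicle of [1] has three inputs, $D=I_6$ and $E=\frac12I_3$. Under the undiscounted criterion, Theorem 2 teaches it any gain, including a destabilizing one, for $\lfloor N^{1/3}\rfloor$ steps at size $O(1/\log N)$.

## VI. Conclusion

For exact policy iteration with memory, the limits that hold for a fixed false cost fail for a changing one. On every stabilizable multi-input plant with positive definite cost, teaching a suboptimal stabilizing gain for up to $N^{1-\delta}$ steps requires falsification of order exactly $1/\log N$.

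Some questions are not settled here. Our construction needs two inputs, and we have not bounded the number of updates before imitation begins. The upper and lower bounds also do not match when $T\leq N$ and $T=N^{1-o(1)}$.

## Appendix

### A. Lemmas

**Lemma 2.** *Let $\theta=I+\sum_{k\ge1}\theta^{(k)}\lambda^k$ belong to a policy with memory $N$. If the Hankel matrix $(\theta^{(i+j+1)})_{i,j\ge0}$ has norm at most $\sigma$, then $\|\theta-I\|_\infty\le(2n+1+\log N)\sigma$.*

*Proof.* By the matrix Nehari theorem [20], some function bounded by $\sigma$ on the circle has the Fourier coefficients $\theta^{(k)}$ for $k\ge1$. Convolve it with $\sum_{k=1}^N\lambda^k$, whose $L^1$ norm is at most

$$
\frac1\pi\int_0^\pi\min(N,\pi/\omega)\,d\omega=1+\log N .
$$

So the terms with $k\le N$ contribute at most $(1+\log N)\sigma$.

At time $k>N$ after an impulse in $v$, the buffer is a fixed linear function of $x_{k-N}$. Hence the Hankel matrix of the remaining coefficients has rank at most $n$. Its norm is at most $\sigma$.

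For unit vectors $a,b$, the scalar matrix $(a^*\theta^{(N+1+i+j)}b)_{i,j}$ thus has trace norm at most $n\sigma$. Its diagonal and its first superdiagonal each have $\ell^1$ norm at most $n\sigma$. Together they contain every remaining coefficient, so these terms contribute at most $2n\sigma$. ∎

Let $\omega_z$ be $3$-periodic with $(\omega_0,\omega_1,\omega_2)=(i,i,-i)$. Put $y_0=1$ and $y_{z+1}=\omega_zy_z$. Then $y_{z+3}=iy_z$, so $y$ is $12$-periodic, and

$$
[y,y]_z=\omega_z+\bar\omega_z-1=-1 .
$$

**Lemma 3.** *There are $3$-periodic complex sequences $\beta(\tau)$, real-analytic in $\tau\in[0,1]$ and with $\beta(0)\equiv1$, such that $\varphi_z=[y,\beta]_z$ satisfies*

$$
[\beta,\beta]_z+\tau[\varphi,\varphi]_{z-1}=1\qquad\text{for all }z. \tag{8}
$$

*Proof.* Call the left side $F_z(\beta,\tau)$. It is real, $3$-periodic in $z$, and quadratic in $\beta$. At $\beta\equiv1$ we have $\varphi_z=\bar y_{z+1}$, so $F_z=1-\tau$.

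The derivative at this point in the direction $f$ is $2\operatorname{Re}H_z$, where

$$
H_z=f_{z+1}+\tau\Big(f_{z+1}+(\bar\omega_z-1)f_z+(\omega_z-1)\big(\omega_{z-1}f_z+(1-\omega_{z-1})f_{z-1}\big)\Big).
$$

Explicitly,

$$
\begin{aligned}
H_0&=(1+\tau)f_1-2\tau f_2,\\
H_1&=(1+\tau)f_2-2\tau(1+i)f_1+2\tau if_0,\\
H_2&=(1+\tau)f_0-2\tau f_1 .
\end{aligned}
$$

Restrict to $f=(a_0,(1+i)a_1,a_2)$ with $a\in\mathbb R^3$. The real parts become

$$
(1+\tau)a_1-2\tau a_2,\qquad(1+\tau)a_2,\qquad(1+\tau)a_0-2\tau a_1 .
$$

This linear map is invertible for every $\tau\in[0,1]$. By the analytic implicit function theorem and compactness, for some small $\nu>0$ the equations $F_z=1-\tau+\nu\tau$ have an analytic solution on $[0,1]$ that equals $1$ at $\tau=0$. Divide it by $\sqrt{1-\tau+\nu\tau}$. ∎

### B. Proof of Proposition 3

All implied constants depend only on $m$.

**Step 1: a curve of $2\times2$ sequences.** Put

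$$
a(\xi)=\frac{1+\xi^4}{2\xi^2},\qquad b(\xi)=\frac{1-\xi^4}{1+\xi^4},\qquad b_0=b(\sqrt\eta)=1-O(\eta^2).
$$

Extend $\beta$ holomorphically to a neighborhood of $[0,1]$. Evaluate $\beta$ and $\varphi=[y,\beta]$ at $\tau=b(\xi)^2$, and define

$$
\Gamma_z(\xi)=\begin{pmatrix}a&-b\,b_0^{-2}\varphi_{z-1}\\ a\,b\,y_z&\beta_z\end{pmatrix}.
$$

Consider $\xi$ within $O(\eta)$ of the interval $[\sqrt\eta,1]$. There $\Gamma_z$ is holomorphic, $|\xi|\ge\sqrt\eta/2$, and $\|\Gamma_z\|=O(1/\eta)$. Near $\xi=1$, we have $\Gamma_z=I+O(|\xi-1|)$.

Using $[y,y]_z=-1$ and $[1,f]_z=f_{z+1}$, we find the entries of the Hermitian matrix $[\Gamma,\Gamma]_z$:

$$
\begin{aligned}
(1,1):&\quad |a|^2(1-|b|^2)=\cos(4\arg\xi)=1+O(\eta),\\
(1,2):&\quad \bar a\,(\bar b-b\,b_0^{-2})\varphi_z=O\big(|\xi|^{-2}(|\xi|^3\eta+\eta^2)\big)=O(\eta),\\
(2,2):&\quad [\beta,\beta]_z+|b|^2b_0^{-4}[\varphi,\varphi]_{z-1}=1+O(\eta).
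\end{aligned}
$$

The first line uses $\arg\xi=O(\sqrt\eta)$. The second uses $\operatorname{Im}b=O(|\xi|^3\eta)$. The third uses (8) at the point of $[0,1]$ nearest to $b^2$. Thus

$$
[\Gamma(\xi),\Gamma(\xi)]_z=I+O(\eta). \tag{9}
$$

At the endpoint $\xi=\sqrt\eta$, the sequence $d_z=(b_0,y_z)'$ satisfies the exact identity

$$
[d,\Gamma(\sqrt\eta)]_z=\big(ab_0-ab_0,\ \ -\varphi_z+\varphi_z\big)=0. \tag{10}
$$

**Step 2: placing the curve at $4m$ frequencies.** Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors, with $\mathbf e_{m+1}=\mathbf e_1$. For each $j$ and each sign, let $\Gamma$ act in the orthonormal pair $(\mathbf e_j,\pm\mathbf e_{j+1})$, and as the identity on its orthogonal complement. Then $d_z$ becomes $b_0\mathbf e_j\pm y_z\mathbf e_{j+1}$.

Assign these $2m$ copies to fixed distinct points of the open upper unit semicircle. To the conjugate points, assign the conjugate data $\overline{\Gamma(\bar\xi)}$ and $\bar d$. Denote the resulting $4m$ points, curves, vectors and indices by $\pi_l$, $\Gamma^l$, $d^l$ and $j(l)$. Every copy satisfies (9) and (10).

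Put $\rho=1-\mu^2$ and

$$
\mathcal L(\lambda)=\log\frac{1-(1-\mu)\lambda}{1-\rho\lambda},\qquad
\xi(\lambda)=1-(1-\sqrt\eta)\frac{\mathcal L(\lambda)}{\mathcal L(\rho)} .
$$

The fraction inside the logarithm maps $|\lambda|\le1+\mu^2/2$ onto a disc with a diameter contained in $[1/2,3/\mu]$. On that set,

$$
|\operatorname{Im}\mathcal L|\le\pi/2,\qquad -1\le\operatorname{Re}\mathcal L\le1/\eta+2 .
$$

Also $\mathcal L(\rho)=1/\eta+O(1)$. Hence $\xi(\lambda)$ stays within $O(\eta)$ of $[\sqrt\eta,1]$. Moreover $\xi(0)=1$, $\xi(\rho)=\sqrt\eta$, and $\xi=1+O(\mu)$ outside any fixed neighborhood of $\lambda=1$.

Define

$$
\tilde\theta_z(\lambda)=I+\sum_l\big(\Gamma^l_z(\xi(\bar\pi_l\lambda))-I\big).
$$

This function has real Taylor coefficients and equals $I$ at $0$. It is holomorphic and $O(1/\eta)$ on $|\lambda|\le1+\mu^2/2$. At each $\lambda$, all summands except at most one are $O(\mu)$.

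By Cauchy's estimates, truncating $\tilde\theta_z$ at degree $q$ changes it by $O(\mu)$ on the closed unit disc. The points $0$ and $\lambda_l=\rho\pi_l$ are uniformly separated. Adding a real interpolating polynomial of degree at most $4m$ and size $O(\mu)$ therefore gives a polynomial $\theta_z$ with

$$
\theta_z(0)=I,\qquad\theta_z(\lambda_l)=\Gamma_z^l(\sqrt\eta). \tag{11}
$$

At each point of the closed unit disc, the sequence $\theta$ is within $O(\mu)$ of a single $\Gamma^l(\xi)$. Since $\mu/\eta=O(\eta)$, estimate (9) gives the first bound in (6).

**Step 3: the persistent component.** Define

$$
\tilde\psi_z(\lambda)=\frac1{4b_0}\sum_l\frac{d^l_z\,\mathbf e_{j(l)}'}{1-\bar\lambda_l\lambda}.
$$

Its Taylor coefficients are real. For each $j$, the four vectors $d_z^l$ with $j(l)=j$ sum to $4b_0\mathbf e_j$. Hence $\tilde\psi_z(0)=I$.

Every matrix polynomial $\theta$ satisfies

$$
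\mathsf P_+\frac{\theta(\lambda)^*}{1-\bar\lambda_l\lambda}=\frac{\theta(\lambda_l)^*}{1-\bar\lambda_l\lambda},
$$

as one checks on monomials. With (10) and (11), this gives $\mathsf P_+[\theta,\tilde\psi]_z=0$.

Let $\psi_z$ be the truncation of $\tilde\psi_z$ at degree $q'$. The norms of the discarded coefficients sum to $O(\mu^{-2}e^{-\mu^2q'})$. The norms of the coefficients of $\theta_z$ sum to $O(q/\eta)=O(\mu^{-4})$. Therefore

$$
\|\mathsf P_+[\theta,\psi]_z\|_\infty=O(\mu^{-6}e^{-\mu^2q'}).
$$

Since $\mu^2q'\ge1/\mu$, this is at most $e^{-\mu^2q'/2}$ for small $\eta$. All the sequences constructed are $12$-periodic in $z$. ∎
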